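# Approximate Learning Equilibria in Asymmetric Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated symmetric congestion games with unknown costs have learning algorithms that are themselves in equilibrium, whatever the costs turn out to be. Asymmetric games may have none, because a player can bluff about costs that only he observes. We ask how much such a bluff must be allowed to gain. For affine costs with nonnegative coefficients, the answer is exactly a factor of 2. We give a learning algorithm under which no player can cut his cost by more than this factor, in any such game and with any number of players. The algorithm observes only the costs of the resources it uses. The same factor holds for coalitions of up to four players, a factor of 8/3 holds for all coalitions, and the social cost is at most twice the optimum. Conversely, no strategies guarantee a factor below 2, even with perfect monitoring, and no-regret algorithms guarantee nothing better than the number of players. For polynomial costs of degree $d$, the best factor lies between $2^d$ and $(d+1)^{O(d)}$.

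**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Algorithms, Economics.

**Keywords:** Learning Equilibrium, Asymmetric Congestion Games, Manipulation.

## 1. INTRODUCTION

Users of a shared system rarely have the same options. Commuters start from different homes, and each knows delays near his home that nobody else experiences. This private knowledge invites bluffing. A driver who acts as though his side streets were blocked may teach the others to leave the main road to him.

A *Learning Equilibrium* [2] is a profile of learning algorithms from which no player wants to deviate, even if he is told the true costs. Tennenholtz and Zohar [18] construct one for every repeated symmetric congestion game. They also prove two negative results: bluffing can destroy all Learning Equilibria of an asymmetric game, and equilibria that resist coalitions may fail to exist.

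These results do not say how severe the failure is. We ask: *what is the smallest factor by which learning algorithms must allow a deviator to reduce his cost?* It is not evident that this factor is independent of the number of players. A deviator changes each load by at most one, but the others react to him and to each other, and the reactions can accumulate. We show that against any no-regret learners, one of $n$ players may divide his cost by almost $n$, even when costs are affine.

Our main result is that for affine costs the right factor is 2. It is achieved by a small change to gradient descent. Each player adds an imaginary surcharge to each resource, equal to the lowest cost he has ever paid for it times his own probability of using it. Nobody detects a deviation, and nobody punishes. The same algorithm limits the gain of every coalition, so for affine costs both failures in [18] are only by constant factors. Its social cost is within a factor of 2 of the optimum, whereas Nash equilibria of the single shot game can lose a factor of 5/2 [5].

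Three questions remain open. Our bounds do not match for polynomials of degree $d\ge2$, they do not match for coalitions of five or more players, and we do not know what pure strategies can achieve.

### 1.1 Structure of the Paper

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the main theorem. Section 5 shows that polynomially many rounds suffice when players see the loads on their own resources, and Section 6 treats polynomial costs. Section 7 proves the lower bound. Section 8 shows that no-regret learning fails.

## 2. RELATED WORK

Learning Equilibria were introduced by Brafman and Tennenholtz [2], and were constructed for symmetric resource selection games in [1] and for all symmetric congestion games in [18]. The last of these papers is the closest to ours. Our lower bound uses its idea of a player who acts as if the state were different. A multiplicative bound needs something more, since in an approximate equilibrium the others can afford to punish anyone who might be bluffing. We therefore hide the bluffer in a crowd.

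Rogers and Roth [15] obtain approximate ex-post equilibria in congestion games with private player types. They use a mediator, and they need a large game in which each player has little effect on the others. We need neither. Shah and Marden [17] show that in general games, completely uncoupled learning that maximizes welfare always admits a profitable deviation in some game. Work on strategizing against learners [8] compares a manipulator's payoff with his Stackelberg value; see [6] for a recent treatment with several learners. We compare it with his payoff when he conforms, so the gain from commitment counts against us. This measure is analogous to the incentive ratio of a market [4]. We know of no earlier constant-factor guarantee of this kind for asymmetric congestion games.

Several ingredients are borrowed. Gradient descent on usage probabilities, with importance-weighted costs, is used in [13]. Michou, Kontalexi and Fotakis [11] add a different quadratic penalty to make the potential of a symmetric game convex, and prove convergence when everyone conforms. Our surcharged prices are close to those of the Poisson games of [7]. Adding the optimality conditions of two solutions is the classical way to prove uniqueness of equilibrium [16], and resource-by-resource inequalities are standard for the price of anarchy [5]. A social cost within a factor of 2 is achievable with taxes [3], and beating that factor is NP-hard [12]. Bell numbers arise in independent rounding in [10, 12]. Ex-post equilibria of general repeated games with unknown payoffs are studied in [9].

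## 3. PRELIMINARIES

**DEFINITION 3.1.** *A congestion game [14] has players $\mathcal N=\{1,\dots,n\}$, a set $\mathcal R$ of $m$ resources, and a set of bundles $\Sigma_i\subseteq2^{\mathcal R}$ for each player. In a profile $\sigma$, the load $k_r(\sigma)$ is the number of players using $r$, and player $i$ pays $\sum_{r\in\sigma_i}c_r(k_r(\sigma))$. The least possible sum of the players' costs is $OPT$.*

Costs have *degree $d$* if each $c_r$ is a polynomial of degree at most $d$ with nonnegative coefficients. They are *affine* if $d=1$, and we then write $c_r(k)=a_rk+b_r$. In our positive results we normalize so that $c_r(n)\le1$. Our counterexamples can be rescaled to meet this bound.

A resource is *forced* for a player if it is in all of his bundles. It is *optional* for him if it is in some but not all of them.

### 3.1 Repeated Games and Approximate Learning Equilibria

The game is played for $T$ rounds. The bundles are known, and the *state*, which is the list of cost functions, is not. Strategies may be randomized. We write $Cost_i(s)$ for player $i$'s expected average cost under the strategy profile $s$.

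A player always observes the cost of each resource he uses. With *no monitoring* he observes nothing else. With *imperfect monitoring* he also sees who shares these resources, and with *perfect monitoring* he sees all actions. The last two models are those of [18].

**DEFINITION 3.2.** *A profile $s$ is $(\rho,\epsilon)$-stable against a coalition $K$ if, in every state and for every joint deviation $s'_K$,*
$$\sum_{i\in K}Cost_i(s)\le\rho\sum_{i\in K}Cost_i(s'_K,s_{-K})+\epsilon .$$
*It is a $(\rho,\epsilon)$-Learning Equilibrium if it is $(\rho,\epsilon)$-stable against every single player.*

The case $\rho=1$ is the notion studied in [18]. Our positive results allow the deviators to know the state, to correlate their actions, and to see the entire past. Only the current random choices of the other players are hidden from them. We call those other players *honest*.

### 3.2 Gradient Descent

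We identify a bundle with its indicator vector, and let $P_j$ be the convex hull of $\Sigma_j$. A point of $P_j$ lists the probabilities with which some mixed action uses each resource. Only the optional coordinates vary over $P_j$.

Let $q_j$ be the average of at most $2m$ bundles of $j$, chosen so that each optional resource is in one of them and absent from another. For a small $\eta>0$, set
$$Q_j=(1-\eta)P_j+\eta q_j,\qquad \zeta=\eta/(2m).$$
The optional coordinates of a point of $Q_j$ lie in $[\zeta,1-\zeta]$. Every point of $P_j$ is within $\eta$, in each coordinate, of a point of $Q_j$.

We use the standard bound for online gradient descent [19]. Let $\gamma^1,\dots,\gamma^T$ be any vectors of Euclidean norm at most $G$. Let $y^1\in Q_j$, and let $y^{t+1}$ be the projection of $y^t-\alpha\gamma^t$ onto $Q_j$, where $\alpha=\sqrt m/(G\sqrt T)$. Then
$$\sum_{t=1}^T\langle\gamma^t,y^t-y\rangle\le G\sqrt{mT}\qquad\text{for all }y\in Q_j.\tag{1}$$

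## 4. AN APPROXIMATE LEARNING EQUILIBRIUM IN AFFINE CONGESTION GAMES

**THEOREM 4.1.** *For all $n$, $m$ and $\epsilon>0$ there is a $T_0$ with the following property. Every repeated congestion game with $n$ players, $m$ resources, unknown affine costs, no monitoring and $T\ge T_0$ rounds has a strategy profile that*

*(a) is $(2,\epsilon)$-stable against every coalition of at most four players, and in particular is a $(2,\epsilon)$-Learning Equilibrium;*

*(b) is $(8/3,\epsilon)$-stable against every coalition;*

*(c) has social cost at most $2\,OPT+\epsilon$ in every state.*

We first describe the strategy. Player $j$ keeps a point $y_j\in Q_j$, initially $q_j$. For each optional resource $r$ he also keeps the lowest cost $\mu_{jr}$ that he paid for $r$ in earlier rounds, initially 1. Each round has three steps.

1. **Playing.** He draws a bundle with usage probabilities $y_j$.

2. **Pricing.** For each optional $r$ he sets
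$$\gamma_{jr}=\frac{\text{cost paid for }r\text{ in this round}}{y_{jr}}+\mu_{jr}\,y_{jr},$$
where the numerator is 0 if he did not use $r$. The other coordinates of $\gamma_j$ are 0.

3. **Updating.** He takes the gradient step of Section 3.2 with $G=2\sqrt m/\zeta$, and updates the values $\mu_{jr}$.

The proof compares two independent runs of the game, one in which everybody conforms and one in which $K$ deviates. By (1), an honest player in either run would not prefer, at his own prices, his behavior in the other run. We add these inequalities over all honest players. The reactions of the players outside $K$, however large, then enter with a favorable sign, because the surcharge makes all players see nearly the same price on each resource.

There is one complication. The deviators can keep $\mu_{jr}$ too high by staying on $r$. They must pay for $r$ to do so, and this payment will cover the distortion.

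Fix a resource and drop the subscript $r$. Call $u\in[0,1]^n$ *feasible* if $u_j=1$ whenever the resource is forced for $j$, and $u_j=0$ whenever $j$ cannot use it. Define
$$f_j(u)=b+a\Big(1+\sum_{l\ne j}u_l\Big),\qquad\theta_j=c(1+F_j),$$
where $F_j$ counts the players other than $j$ for whom the resource is forced. Thus $f_j(u)$ is the expected cost of the resource to $j$ if he uses it, and $\theta_j$ is the least he could ever pay for it.

**LEMMA 4.2.** *Let $u,v$ be feasible, with $v_i\in\{0,1\}$ for $i\in K$, and let $w=\sum_{i\in K}v_i$. Suppose that $\theta_j\le\mu_j\le\theta_j+aw$ for all $j\notin K$. Put*
$$H=\sum_{i\in K}u_if_i(u),\qquad D=\sum_{i\in K}v_if_i(v),$$
$$Z=\sum_{j\in\mathcal N}\big(f_j(u)+\theta_ju_j\big)(v_j-u_j)+\sum_{j\notin K}\big(f_j(v)+\mu_jv_j\big)(u_j-v_j).$$
*Then $Z+\frac34H\le2D$. If $|K|\le4$, then $Z+H\le2D$.*

PROOF. Let $U=\sum_ju_j$, $V=\sum_jv_j$ and $x=\sum_{i\in K}u_i$. Let $p(t)=b+a(1+t)$ and $e_j=\theta_j-a=b+aF_j\ge0$. The prices in $Z$ are
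$$f_j(u)+\theta_ju_j=p(U)+e_ju_j,$$
$$f_j(v)+\mu_jv_j=p(V)+e_jv_j+(\mu_j-\theta_j)v_j .$$
Substituting them gives
$$\begin{aligned}Z={}&-a(V-U)^2+p(V)(w-x)-\sum_{j\notin K}e_j(u_j-v_j)^2\\&+\sum_{i\in K}e_iu_i(v_i-u_i)+\sum_{j\notin K}(\mu_j-\theta_j)v_j(u_j-v_j).\end{aligned}\tag{2}$$

Let $z=\sum_jv_j(1-v_j)$. The second line of (2) is at most $\sum_{i\in K}v_i(e_i+az)$. If $v_i=1$, then $F_i+z\le V-1$. Indeed, $i$ and the players counted by $F_i$ each contribute 1 to $V$ and nothing to $z$, and any other player $j$ contributes at most $v_j$ to $z$. So the second line is at most $w(b+a(V-1))$.

Since $D=w(b+aV)$, we have $wp(V)+w(b+a(V-1))=2D$. Hence
$$\begin{aligned}Z&\le2D-xp(V)-a(V-U)^2\\&=2D-xp(U)-a\big[x(V-U)+(V-U)^2\big]\\&\le2D-xp(U)+ax^2/4.\end{aligned}\tag{3}$$

Finally, $H=xp(U)-a\sum_{i\in K}u_i^2$. If $|K|\le4$, the Cauchy–Schwarz inequality gives $\sum_{i\in K}u_i^2\ge x^2/4$, and so $Z\le2D-H$. For any $K$ we have $ax\le p(U)$, and so $Z\le2D-\frac34xp(U)\le2D-\frac34H$. □

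The next lemma will bound the social cost.

**LEMMA 4.3.** *Let $u$ and $v\in\{0,1\}^n$ be feasible. Let $V=\sum_jv_j$ and $Z'=\sum_j(f_j(u)+\theta_ju_j)(v_j-u_j)$. Then*
$$\sum_ju_jf_j(u)+\tfrac32Z'\le2Vc(V).$$

PROOF. We keep the notation of the last proof. We have $u_j(v_j-u_j)\le v_j/4$, and $F_j\le V-1$ whenever $v_j=1$. Therefore
$$Z'\le p(U)(V-U)+\tfrac14V\big(b+a(V-1)\big).$$
Also $\sum_ju_jf_j(u)\le Up(U)$. The left side of the lemma is thus at most
$$\tfrac12p(U)(3V-U)+\tfrac38V\big(b+a(V-1)\big).$$
This is nonpositive if $V=0$, so let $V\ge1$. The coefficient of $b$ is at most $15V/8\le2V$. Since $(1+U)(3V-U)\le(3V+1)^2/4$, the coefficient of $a$ is at most $(12V^2+3V+1)/8\le2V^2$. □

PROOF OF THEOREM 4.1. Fix the state. Consider a run in which some coalition, possibly empty, deviates. For a deviator $i$, let $y_i^t$ be the indicator vector of his bundle in round $t$. Let $w_r^t$ be the number of deviators on $r$ in that round.

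Condition on the past and on the deviators' choices in round $t$. The honest players then draw independently. The expected cost of any player $j$ is $\sum_ry^t_{jr}f_{jr}(y^t)$. For honest $j$ and optional $r$, the expectation of $\gamma^t_{jr}$ is
$$g^t_{jr}=f_{jr}(y^t)+\mu^t_{jr}y^t_{jr}\in[0,2].$$
We set the other coordinates of $g_j^t$ to 0.

Let $\tau$ be a uniformly random round. Taking expectations in (1), and passing from $Q_j$ to $P_j$, we get for every honest $j$ and every $Y\in P_j$
$$\mathbb E\langle g_j^\tau,Y-y_j^\tau\rangle\ge-\delta,\qquad\delta=2m\Big(\eta+\frac1{\zeta\sqrt T}\Big).\tag{4}$$
The same holds if $Y$ is random and independent of the run and of $\tau$.

We always have $\mu_{jr}^t\ge\theta_{jr}$. Call round $t$ *bad* if $\mu^t_{jr}>\theta_{jr}+a_rw_r^t$ for some honest $j$ and some $r$ that is optional for him. Given such a pair $(j,r)$, with conditional probability at least $\zeta^n$ player $j$ uses $r$ and no other honest player for whom $r$ is optional does. He then pays at most $\theta_{jr}+a_rw_r^t$, so $\mu_{jr}$ drops. Each $\mu_{jr}$ drops at most $n$ times. Hence the expected number of bad rounds is at most $n^2m\zeta^{-n}$, and
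$$\Pr[\tau\text{ is bad}]\le\beta,\qquad\beta=n^2m\zeta^{-n}/T.\tag{5}$$

Now take two independent runs, each with its own random round. Everybody conforms in the first, and $K$ deviates in the second. Write $u_j,g_j$ for the vectors in the random round of the first run, and $v_j,g'_j$ for those of the second. Let
$$Z=\sum_{j\in\mathcal N}\langle g_j,v_j-u_j\rangle+\sum_{j\notin K}\langle g'_j,u_j-v_j\rangle.\tag{6}$$
By (4), $\mathbb EZ\ge-2n\delta$.

Let $H$ and $D$ be the quantities of Lemma 4.2, summed over resources. Their expectations are the total costs of $K$ in the two runs. Let $\lambda=1$ if $|K|\le4$, and $\lambda=3/4$ otherwise.

If neither random round is bad, Lemma 4.2 applies to every resource and gives $Z+\lambda H\le2D$. Here we use that $\mu_{jr}=\theta_{jr}$ in the first run, and that the terms of $Z$ for non-optional coordinates vanish because $u_{jr}=v_{jr}$. If either round is bad, we still have $Z+\lambda H\le5nm$ and $D\ge0$. Therefore
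$$\lambda\,\mathbb EH\le2\,\mathbb ED+2n\delta+10nm\beta.\tag{7}$$

For (c), use only the first run and let $v$ be a fixed optimal profile. By Lemma 4.3, (4) and (5), the social cost is at most
$$2\,OPT+\tfrac32n\delta+4nm\beta.\tag{8}$$
Choosing $\eta$ small and then $T$ large makes the errors in (7) and (8) at most $3\epsilon/4$. This proves all three parts. □

## 5. A FASTER EQUILIBRIUM WITH IMPERFECT MONITORING

The bound on $T_0$ above is exponential in $n$, because a player may wait a long time to find a resource at its least congested. If he sees the loads, he can extrapolate.

**THEOREM 5.1.** *With imperfect monitoring and $\epsilon\le1$, Theorem 4.1 holds with $T_0=O(n^4m^6/\epsilon^4)$.*

PROOF. We change one rule. Once $j$ has used $r$ under two different loads, he solves for $a_r$ and $b_r$ and sets $\mu_{jr}=\theta_{jr}$ permanently. Only (5) needs to be revisited.

Suppose a round is bad because of the pair $(j,r)$. Then $j$ has seen at most one load on $r$. We claim that he sees a new one with conditional probability at least $\zeta^2$. This is clear if he has seen none. Otherwise he has seen a single load $k$, and $\mu_{jr}=c_r(k)$. There are two cases.

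- If $r$ is optional for another honest player, that player's choice produces two different loads, each with probability at least $\zeta$. One of them differs from $k$, and $j$ independently uses $r$ with probability at least $\zeta$.
- If not, then $j$ pays at most $\theta_{jr}+a_rw^t_r<c_r(k)$ whenever he uses $r$ in this round, so the load he sees is new.

Each pair thus causes at most $2\zeta^{-2}$ bad rounds in expectation, and (5) holds with $\beta=2nm\zeta^{-2}/T$. Taking $\eta$ to be a small constant times $\epsilon/(nm)$ in (7) and (8) gives the result. □

## 6. POLYNOMIAL COSTS

For higher degrees the factor is still independent of the number of players and of their bundles. Let $B_k$ be the $k$th Bell number, the number of partitions of a $k$-element set.

**THEOREM 6.1.** *Let $d\ge1$ and $\epsilon>0$. Every sufficiently long repeated congestion game with unknown costs of degree $d$ and imperfect monitoring has a $(2^dB_{d+1},\epsilon)$-Learning Equilibrium.*

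The players will price each resource by its expected load. A deviator can hide its cost at the highest load for free, by staying away, so the prices must not depend on any value that can be hidden in this way.

Fix a resource that is optional for someone. Suppose that $N$ players can use it and that it is forced for $F$ of them. Put $k_0=F+1$ and $k_1=\max(k_0,N-1)$. Let $\bar c$ be the linear interpolation of $c$ between consecutive integers, and define the nondecreasing price
$$p(t)=\bar c\big(\min(\max(t,k_0),k_1)\big).$$
As in [18], players are optimistic about missing values. Player $j$'s estimate $\hat p_j$ is defined like $p$, with every value $c(k)$ he has not yet observed replaced by 0. It is 1-Lipschitz, and $0\le\hat p_j\le p$.

Play is divided into $L=\lfloor\sqrt T\rfloor$ epochs of $L$ rounds each. The at most $2L$ remaining rounds are played arbitrarily. During an epoch, $j$ keeps $y_j$ and $\hat p_j$ fixed and draws a fresh bundle in each round. At its end he computes, for each optional $r$,
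$$\hat x_{jr}=y_{jr}+\frac1L\sum_{t:\,r\in\sigma_j^t}\frac{k_r(\sigma^t)-1}{y_{jr}},\qquad\gamma_{jr}=\hat p_{jr}(\hat x_{jr}),$$
and takes one gradient step, with $G=\sqrt m$ and horizon $L$.

Write $B=B_{d+1}$. For a fixed resource we now let $f_i(u)=\mathbb E\,c(1+X)$, where $X$ is a sum of independent Bernoulli variables with means $u_l$, $l\ne i$.

**LEMMA 6.2.** *If $z=\mathbb EX$, then $\bar c(1+z)\le f_i(u)\le B\,\bar c(\max(1,z))$.*

PROOF. The lower bound is Jensen's inequality. For the upper bound, use the identity
$$(1+X)^e=\sum_{h=0}^eS(e+1,h+1)\,X(X-1)\cdots(X-h+1),$$
where $S$ denotes the Stirling numbers of the second kind. The $h$th product has expectation at most $z^h$. So $\mathbb E(1+X)^e\le B\max(1,z)^e$ for every $e\le d$. Now sum over the monomials of $c$, and note that $c\le\bar c$ by convexity. □

PROOF OF THEOREM 6.1. We follow the proof of Theorem 4.1, with epochs in place of rounds. For the deviator $i$, let $y_i$ be the average of his bundles over the epoch. The honest probabilities are fixed during an epoch, so his expected average cost in it is $\mathbb E\sum_ry_{ir}f_{ir}(y)$.

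*Estimation.* Let $x_r=\sum_ly_{lr}$. The error $\hat x_{jr}-x_r$ is an average of $L$ martingale differences, each bounded by $n/\zeta$. Hence $\mathbb E|\hat x_{jr}-x_r|\le n/(\zeta\sqrt L)$. It follows that (4) holds with $g_{jr}=\hat p_{jr}(x_r)$ and
$$\delta=m\Big(\eta+\frac1{\sqrt L}+\frac n{\zeta\sqrt L}\Big).$$

*Missing values.* Call an epoch *good* if the following holds for every honest $j$ and every $r$ that is optional for him. At its start he knows $c_r(k)$ for all $k_0<k\le k_1$. He also knows $c_r(k_0)$, unless $r$ is optional for the deviator and the deviator uses it throughout the epoch.

A load $k_0<k\le k_1$ requires between 1 and $N-F-2$ optional users besides $j$. The deviator supplies at most one, and at least $N-F-2$ honest ones are available. So in every round $j$ observes this load with probability at least $\zeta^n$. The same holds for $k_0$ in every round in which the deviator is not present as an optional user. Every epoch that is not good contains such an opportunity to learn a missing value. The expected number of these epochs is therefore at most $n^2m\zeta^{-n}$.

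*Comparing the runs.* Take a good epoch from each run, with vectors $u$ and $v$, and fix a resource. Let $Z$ be its contribution to (6), and let $H=u_if_i(u)$ and $D=v_if_i(v)$. We claim that
$$Z+H/B\le2^dD.\tag{9}$$
If the resource is optional for nobody, then $Z=0$ and $H=D$. Otherwise, with $U=\sum_ju_j$ and $V=\sum_jv_j$,
$$Z=-\big(p(V)-p(U)\big)(V-U)+p(V)(v_i-u_i)+W,$$
where $W=\sum_j(p(V)-\hat p_j(V))(v_j-u_j)$, summed over the players $j\ne i$ for whom the resource is optional.

If $u_i>0$, then $U-u_i\le N-1\le k_1$. So Lemma 6.2 gives
$$H/B\le u_i\,p(U-u_i)\le u_i\,p(V)+\big(p(U)-p(V)\big)(U-V).$$
The last step is immediate if $U-u_i\le V$. Otherwise it follows from $U-V>u_i$ and $p(U)\ge p(U-u_i)\ge p(V)$. Thus $Z+H/B\le v_ip(V)+W$, and three cases remain.

- *Player $i$ cannot use the resource.* Then $v_i=W=0$.
- *It is forced for him.* Then $W=0$ and $V\ge F\ge1$. Since $c(F+1)\le2^dc(F)$, we have $p(V)\le2^d\bar c(V)\le2^dD$.
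- *It is optional for him.* Then $\max(V,k_0)\le1+V-v_i$, so $v_ip(V)\le D$ by Lemma 6.2. The term $W$ can be nonzero only if $v_i=1$, and only through the missing value $c(k_0)$. That value affects $p(V)$ only if $V<k_0+1$ or $k_1=k_0$. In both cases the probabilities $v_j$ appearing in $W$ sum to $V-k_0\le1$. So $W\le c(k_0)\le D$, and the total is at most $2D$.

This proves (9). We sum it over resources and take expectations as in (7). Choosing $\eta$ small and then $T$ large makes the remaining errors, including that of the leftover rounds, smaller than $\epsilon$. □

## 7. A LOWER BOUND

The case $d=1$ of the next theorem shows that the factor 2 in Theorem 4.1(a) is the best possible. Letting $d$ grow shows that no constant works for all nondecreasing costs.

**THEOREM 7.1.** *Let $d\ge1$ and $1\le\rho<2^d$. There are a congestion game, a finite set of states with costs of degree $d$, and an $\epsilon>0$, such that no $(\rho,\epsilon)$-Learning Equilibrium exists for any $T$, even with perfect monitoring.*

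PROOF. There are $h$ shared resources, each of cost $k^d$, and $n=h+q$ players. For each shared resource $r$, player $j$ has the bundle $\{r,(j,r)\}$, where $(j,r)$ is a private resource of constant cost.

A state is a matching of size $h-1$ or $h$ between players and shared resources. If $j$ is matched to $r$, then $(j,r)$ costs 0 and his other private resources cost $M$. All private resources of an unmatched player cost 0.

Suppose that $s$ is a $(\rho,\epsilon)$-Learning Equilibrium, with $\epsilon\le1$. Call a round *regular* if every matched player uses the resource he is matched to. Let $\phi=h(2^dn^d+1)/M$.

**CLAIM 7.2.** *In every state, the expected fraction of irregular rounds under $s$ is at most $\phi$.*

PROOF OF CLAIM. A matched player can guarantee a cost of at most $n^d$, so his cost under $s$ is at most $2^dn^d+1$. Every round he spends away from his resource costs him at least $M$. Sum over the matched players. □

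**CLAIM 7.3.** *In a state of size $h-1$, the average cost of the unmatched players is at least $(1-\phi)2^dq/(q+1)$.*

PROOF OF CLAIM. In a regular round only one shared resource is free of matched players. So at least $q$ of the $q+1$ unmatched players face a load of 2 or more. □

**CLAIM 7.4.** *In a state of size $h$, the matched players pay on average at most $1+q(q+1)^d/h+\phi n^d$ for shared resources.*

PROOF OF CLAIM. In a regular round all but at most $q$ of them are alone, and no load exceeds $q+1$. In any other round no load exceeds $n$. □

Let $\pi$ be a state of size $h-1$, and let $i$ be unmatched. Let $\pi'$ be obtained by matching $i$ to the vacant resource. The two states differ only in costs that nobody but $i$ can observe. In state $\pi$, player $i$ can run $s_i$ while feeding it the private costs of $\pi'$. The actions of all players are then distributed as under $s$ in state $\pi'$, and $i$ pays only for shared resources.

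The map $(\pi,i)\mapsto(\pi',i)$ is a bijection onto the pairs consisting of a state of size $h$ and a player matched in it. Averaging the equilibrium condition over all pairs gives
$$(1-\phi)\,2^d\frac q{q+1}\le\rho\Big(1+\frac{q(q+1)^d}h+\phi n^d\Big)+\epsilon.$$
Take $\epsilon=\min(1,(2^d-\rho)/2)$. Choosing $q$, then $h$, then $M$ large enough violates this inequality. None of these choices depends on $T$. □

The proof is unchanged if the players can talk or share randomness, since the deviator can also send the messages that $s_i$ would send in $\pi'$.

## 8. NO-REGRET LEARNING IN REPEATED CONGESTION GAMES

Our players optimize against surcharged prices, so they may have regret with respect to their true costs. This cannot be avoided. An algorithm has *no regret* if, whatever the others do, its expected average cost exceeds that of any fixed bundle, evaluated against the same actions of the others, by at most $o(1)$ as $T\to\infty$.

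**THEOREM 8.1.** *For every $n\ge2$ and $1\le\rho<n$, there are an $n$-player affine congestion game and an $\epsilon>0$ such that every profile of no-regret algorithms fails to be a $(\rho,\epsilon)$-Learning Equilibrium for all large $T$, even if the costs are known.*

PROOF. Let $\xi>0$ be small, and let $j,l$ range over distinct players other than $n$. The resources and their costs are
$$c_r(k)=k,\qquad c_{z_j}(k)=\xi k,\qquad c_{e_{jl}}(k)=k/2,\qquad c_{o_j}=1+n/2+3\xi/2 .$$
Player $n$ chooses between $A=\{r\}$ and $A'=\{r,z_1,\dots,z_{n-1}\}$. Player $j$ chooses between
$$In_j=\{r,z_j\}\cup\{e_{jl}:l\ne j\},\qquad Out_j=\{o_j\}\cup\{e_{lj}:l\ne j\}.$$

Suppose that $t$ of the $n-2$ players other than $j$ and $n$ choose $In$. Then $In_j$ costs $t+2+c_{z_j}+(2(n-2)-t)/2$, and $Out_j$ costs $c_{o_j}+(n-2+t)/2$. The difference is $c_{z_j}-3\xi/2$, whatever $t$ is. So $In_j$ is cheaper by $\xi/2$ when player $n$ chooses $A$, and $Out_j$ is cheaper by $\xi/2$ when he chooses $A'$.

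For player $n$, the bundle $A$ is always cheaper by at least $\xi$. If everybody has no regret, he therefore plays $A$ in all but an expected $o(1)$ fraction of the rounds. The same is then true of $In_j$ for every $j$, and player $n$ pays $n-o(1)$.

If he deviates and always plays $A'$, every other player chooses $Out_j$ in all but an expected $o(1)$ fraction of the rounds. He then pays $1+(n-1)\xi+o(1)$. Choose $\xi$ and $\epsilon$ so that $\rho(1+(n-1)\xi)+\epsilon<n$. □
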